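# A SHORT PROOF OF THE POINTWISE AND THE INTEGRAL CONSISTENCY OF RECURSIVE KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A density $f$ on $R^d$ is estimated from an independent sample by $f_n(x)=n^{-1}\sum h_i^{-d}K((x-X_i)/h_i)$, where $K$ is a density and $h_n\to0$. We give a short, self-contained proof of Devroye's 1979 consistency theorems for $f_n$.

His two criteria for strong consistency are obtained from one argument, which uses no blocking and no strong law of large numbers. It needs only the weaker condition that $\sum n^{-1}\exp(-\alpha nh_n^d)<\infty$ for all $\alpha>0$. Under this condition, $f_n(x)\to f(x)$ with probability one if $K$ is bounded and Devroye's local condition holds at $x$, and $\int|f_n-f|\to0$ with probability one for *all* densities $f$ and $K$.

## 1. *Introduction.*

Suppose that independent observations $X_1,X_2,\ldots$ are drawn from a density $f$ on $R^d$. Given a Borel density $K$ and positive numbers $h_n$, write $K_h(u)=h^{-d}K(u/h)$. The recursive estimate of Wolverton and Wagner [21] and Yamato [22] is

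$$f_n(x)=n^{-1}\sum_{i=1}^nK_{h_i}(x-X_i).\tag{1}$$

The bandwidths need not be monotone, but they will always satisfy

$$h_n\to0.\tag{2}$$

For bounded $K$, and under a local condition at $x$ (Condition A below), Devroye [6] proved that $f_n(x)\to f(x)$ in quadratic mean if

$$n^{-2}\sum_{i=1}^nh_i^{-d}\to0.\tag{3}$$

This covers the case $nh_n^d\to\infty$, because the left side of (3) is at most $n^{-1}\sum_{i\le n}(ih_i^d)^{-1}$. He obtained convergence with probability one (w.p.1) if either

$$nh_n^d/\log\log n\to\infty\tag{4}$$

or

$$\sum_{n=1}^\infty n^{-2}h_n^{-d}<\infty,\tag{5}$$

and he deduced the corresponding statements for $\int|f_n-f|$. Deheuvels [5] had shown that (4) is necessary under additional regularity assumptions. Laws of the iterated logarithm, also under additional assumptions, are given by Wegman and Davies [20] and by Mokkadem, Pelletier and Slaoui [14].

Neither of (4) and (5) implies the other, and [6] treats them separately. The proof for (4) combines Bennett's inequality, a lemma on the running minimum of the bandwidths, and the dyadic block criterion for the strong law of large numbers. The proof for (5) rests on Kolmogorov's strong law. We replace both by one argument, valid whenever

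$$\sum_{n=1}^\infty n^{-1}e^{-\alpha nh_n^d}<\infty\quad\text{for all }\alpha>0.\tag{6}$$

Under (4) the terms of this series are eventually smaller than $1/(n\log^2n)$. Under (5) it converges because $e^{-t}\le1/t$ for $t>0$. Thus (6) includes both cases.

The difficulty with (1) is that its terms have very different sizes, and an inequality like Bennett's is governed by the largest of them. We therefore compare the $i$-th term only with the other terms whose bandwidth is at least $h_i$, and we set it aside if their sum strays too far from its mean. The terms set aside are negligible by a first moment calculation, and the rest of the sum is controlled by construction. We have not found this device, or the sufficiency of (6) for nonmonotone bandwidths, in the literature. The other ingredients are classical and are proved here in full. Apart from basic measure theory, we assume only Lebesgue's differentiation theorem.

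## 2. *Main Results.*

A point $x$ is a Lebesgue point of $f$ when $\int_{\|y-x\|\le r}|f(y)-f(x)|\,dy=o(r^d)$ as $r\to0$. Continuity points have this property, and Lebesgue's theorem states that almost every point has it. The local hypothesis of [6] is as follows.

*Condition A.* At least one of these holds:

(i) $f$ is continuous at $x$, and $\|u\|^dK(u)\to0$ as $\|u\|\to\infty$;

(ii) $f$ is bounded and has a Lebesgue point at $x$;

(iii) $K$ has compact support and $f$ has a Lebesgue point at $x$.

Our one probabilistic tool is a ruin inequality (Lemma 1 in the Appendix). If $\xi_1,\xi_2,\ldots$ are independent with $E\xi_j=0$, $|\xi_j|\le b$ and $E|\xi_j|\le a_j$, then for $0<\varepsilon\le1$ and every real $u$,

$$P\Big\{\Big|\sum_{j\le n}\xi_j\Big|>\varepsilon\sum_{j\le n}a_j+u\ \text{ for some }n\Big\}\le2e^{-\varepsilon u/b}.\tag{7}$$

The pointwise proofs share some notation. Put $Y_i=K_{h_i}(x-X_i)$ and $m_i=EY_i$. If $K$ is bounded and (2) and Condition A hold, then $m_i\to f(x)$ (Lemma 2 in the Appendix). Hence $c=\max(\sup K,\,2\sup_im_i)$ is finite, and the independent variables $Z_i=(Y_i-m_i)/c$ satisfy

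$$EZ_i=0,\qquad|Z_i|\le h_i^{-d},\qquad E|Z_i|\le1.\tag{8}$$

We begin with the estimate $g_n(x)=n^{-1}\sum_{j\le n}K_{h_n}(x-X_j)$ of Rosenblatt [17] and Parzen [15]. The result is known, and it is included because the integral theorem of [6] covers $g_n$ too.

THEOREM 1. *Assume that $K$ is a bounded density and that (2) and Condition A hold. Then $g_n(x)\to f(x)$ in probability if $nh_n^d\to\infty$, and w.p.1 if*

$$\sum_{n=1}^\infty e^{-\alpha nh_n^d}<\infty\quad\text{for all }\alpha>0.\tag{9}$$

*Proof of Theorem 1.* Fix $n$ and apply (7) to $\xi_j=(K_{h_n}(x-X_j)-m_n)/c$, with $a_j=1$, $b=h_n^{-d}$ and $u=\varepsilon n$. This gives

$$P\{|g_n(x)-m_n|>2c\varepsilon\}\le2\exp(-\varepsilon^2nh_n^d).$$

Both claims follow, the second by the Borel-Cantelli lemma. ∎

The next theorem contains Theorems 2 and 3 of [6].

THEOREM 2. *Assume that $K$ is a bounded density and that (2) and Condition A hold. Under (3), $E(f_n(x)-f(x))^2\to0$. Under (6), and in particular under (4) or (5), $f_n(x)\to f(x)$ w.p.1.*

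*Proof of Theorem 2.* We have $f_n(x)=n^{-1}\sum_{j\le n}(m_j+cZ_j)$ and $m_j\to f(x)$, so it suffices to show that $n^{-1}\sum_{j\le n}Z_j\to0$. By (8), $EZ_j^2\le h_j^{-d}$, and the first claim follows by adding variances.

For the second claim, fix $0<\varepsilon\le1$. Let $S_{i,n}$ be the sum of those $Z_j$ for which $j\le n$, $j\ne i$ and $h_j\ge h_i$. Call the index $i$ *good* if

$$|S_{i,n}|+h_i^{-d}\le\varepsilon(n+i)\quad\text{for all }n,\tag{10}$$

and *bad* otherwise. Put $D_i=|Z_i|$ if $i$ is bad, and $D_i=0$ if $i$ is good. Then, for every $n$,

$$\Big|\sum_{j\le n}Z_j\Big|\le2\varepsilon n+\sum_{j\le n}D_j.\tag{11}$$

This is obvious if all indices up to $n$ are bad. Otherwise choose, among the good indices $i\le n$, one with the smallest $h_i$. The terms with $h_j\ge h_i$ add up to $S_{i,n}+Z_i$, which is at most $2\varepsilon n$ in absolute value by (10). All the remaining terms have bad indices, and (11) follows.

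Now apply (7) to the terms of $S_{i,n}$, with zeros in place of the omitted ones, taking $a_j=1$, $b=h_i^{-d}$ and $u=\varepsilon i-h_i^{-d}$. We obtain

$$P\{i\text{ is bad}\}\le2\exp(\varepsilon-\varepsilon^2ih_i^d).$$

Whether $i$ is bad depends only on the $Z_j$ with $j\neq i$. Since $E|Z_i|\le1$, the same bound therefore holds for $ED_i$. By (6), the series $\sum D_i/i$ has finite mean and so converges w.p.1. When it converges, dominated convergence gives

$$n^{-1}\sum_{i\le n}D_i\le\sum_{i=1}^\infty\frac{D_i}{\max(i,n)}\to0.$$

Thus (11) yields $\limsup|n^{-1}\sum_{j\le n}Z_j|\le2\varepsilon$ w.p.1. Let $\varepsilon\to0$ along a sequence. ∎

*Remark 1.* (Related arguments). Inequality (7) is a version of the Lundberg-Cramér bound of risk theory, proved by Ville's stopping argument [19]. See Freedman [10] and Howard, Ramdas, McAuliffe and Sekhon [12] for more general forms. Chin [2] and Curien [3] derive the strong law for identically distributed variables from a statement about ruin. Exponential series as criteria for the strong law go back to Prokhorov [16], who works with dyadic blocks.

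The proofs in [6] can also be shortened by Etemadi's method [9] of interpolating between geometric subsequences. Its direct application still uses the running minimum of the bandwidths, with one tail estimate for (4) and another for (5). Inequality (11) removes all of these steps.

*Remark 2.* (On condition (6)). This remark is not used elsewhere. Adapting an example from [6], take $h_n^d=n^{-2}$ when $n$ is a power of 2, and $h_n^d=n^{-1/2}$ otherwise. Then (6) holds, while (3), (4) and (5) all fail.

Condition (6) is also necessary for $f_n(x)\to f(x)$ w.p.1 when $h_n$ is nonincreasing and tends to 0, Condition A(iii) holds, and $f(x)>0$. In that case $P\{Y_i\ne0\}=O(h_i^d)$, so there is a $C>0$ with $P\{Y_i=0\}\ge\exp(-Ch_i^d)$ for large $i$. Fix $0<\delta<1$, and let $B_k$ be the event that $Y_i=0$ for all $2^k<i\le(1+\delta)2^k$. On $B_k$, the estimate is multiplied over this stretch by a factor tending to $1/(1+\delta)$. Convergence to $f(x)>0$ therefore allows only finitely many $B_k$ to occur. These events are independent, so $\sum P(B_k)<\infty$. For large $k$,

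$$P(B_k)\ge\exp(-C\delta2^kh_{2^k}^d)\ge\sum_{2^{k-1}<n\le2^k}n^{-1}\exp(-2C\delta nh_n^d).$$

Since $\delta$ can be taken arbitrarily small, (6) follows.

We turn to the integral error. The following theorem contains Theorem 4 of [6], without its side conditions on $f$ and $K$. The passage from points to integrals is the argument of Scheffé [18] and Glick [11], preceded by a truncation of the kernel.

THEOREM 3. *Let $f$ and $K$ be arbitrary densities, and assume (2). Then $\int|f_n-f|\to0$ in probability under (3), and w.p.1 under (6), hence under (4) or (5). Likewise, $\int|g_n-f|\to0$ in probability if $nh_n^d\to\infty$, and w.p.1 under (9).*

*Proof of Theorem 3.* Let $K'(u)=\min(K(u),L)$ for $\|u\|\le L$, and $K'(u)=0$ elsewhere, with $L$ so large that $p=\int K'>0$. Write $\varphi_n$ for the estimate in question, and $\varphi_n^*$ for the same estimate with kernel $K'/p$. Since $\varphi_n$ and $f$ are densities and $\varphi_n\ge p\varphi_n^*$,

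$$\int|\varphi_n-f|=2\int(f-\varphi_n)^+\le2(1-p)+2\int(f-\varphi_n^*)^+.\tag{12}$$

The last integrand is at most $f$. The kernel $K'/p$ is bounded and satisfies Condition A(iii) at almost every $x$, so Theorem 1 or 2 applies to $\varphi_n^*$ at those points.

In the weak case, $E(f(x)-\varphi_n^*(x))^+\to0$ for almost every $x$, so the last integral tends to 0 in mean by dominated convergence. In the strong case, Fubini's theorem shows that w.p.1, $\varphi_n^*\to f$ almost everywhere. The last integral then tends to 0 w.p.1, again by dominated convergence. Finally, $p\to1$ as $L\to\infty$ through the integers. ∎

*Remark 3.* (Concentration of the $L_1$ error). For the integral error alone, sharper results are available by other means. Devroye [7] proved exponential convergence for $g_n$ when $h_n\to0$ and $nh_n^d\to\infty$, and in [8] he bounded the variance of its error by $4/n$. McDiarmid's martingale inequality [13] turns weak $L_1$ consistency into strong consistency for both $g_n$ and $f_n$. These methods do not give the pointwise theorem. Theorem 3 shows that the integral results of [6] need no tool beyond those already used for it.

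## 3. *A Note on Deheuvels' Estimate.*

With $H_n=\sum_{j\le n}h_j^d$, the recursive estimate of Deheuvels [4] is

$$\bar f_n(x)=H_n^{-1}\sum_{j=1}^nK((x-X_j)/h_j).$$

Its summands have a common bound, so no term has to be set aside. Theorems 5 and 6 of [6] then follow directly from (7).

THEOREM 4. *Assume (2) and $H_n\to\infty$. If $K$ is a bounded density and Condition A holds, then $\bar f_n(x)\to f(x)$ w.p.1. For arbitrary densities $f$ and $K$, $\int|\bar f_n-f|\to0$ w.p.1.*

*Proof of Theorem 4.* For the first claim, write $\bar f_n(x)=H_n^{-1}\sum_{j\le n}h_j^d(m_j+cZ_j)$. The weighted average of the $m_j$ tends to $f(x)$ because $H_n\to\infty$. Apply (7) to $\xi_j=h_j^dZ_j$, with $a_j=h_j^d$ and $b=1$, and let $u\to\infty$. This shows that w.p.1 there is a finite $u$ for which

$$\Big|\sum_{j\le n}h_j^dZ_j\Big|\le\varepsilon H_n+u\quad\text{for all }n.$$

Divide by $H_n$, let $n\to\infty$, and then let $\varepsilon\to0$ along a sequence. The second claim follows from the first by the proof of Theorem 3, with $\varphi_n=\bar f_n$. ∎

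## APPENDIX

LEMMA 1. *Let $\xi_1,\xi_2,\ldots$ be independent with $E\xi_j=0$, $|\xi_j|\le b$ and $E|\xi_j|\le a_j$, where $b>0$. Then (7) holds for $0<\varepsilon\le1$ and all real $u$.*

*Proof.* Put $\lambda=\varepsilon/b$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$Ee^{\lambda\xi_j}\le1+\lambda^2ba_j\le e^{\lambda\varepsilon a_j}.$$

The independent positive variables $V_j=\exp(\lambda(\xi_j-\varepsilon a_j))$ thus have means at most 1. Let $T\le\infty$ be the first $n\geq1$ with $V_1\cdots V_n>e^{\lambda u}$. Each factor is independent of the earlier ones, and these decide whether $T$ has been reached. By induction on $n$, the stopped product $V_1\cdots V_{\min(T,n)}$ therefore has mean at most 1. Markov's inequality gives $P\{T\le n\}\le e^{-\lambda u}$. Let $n\to\infty$, and repeat the argument for $-\xi_j$. ∎

The second lemma is the usual bias calculation (Parzen [15], Cacoullos [1], Devroye [6]).

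LEMMA 2. *If $K$ is a bounded density and Condition A holds, then $EK_h(x-X_1)\to f(x)$ as $h\to0$.*

*Proof.* The bias is at most $\int K(u)|f(x-hu)-f(x)|\,du$ in absolute value. For fixed $R$, the region $\|u\|\le R$ contributes at most

$$(\sup K)\,h^{-d}\int_{\|y-x\|\le Rh}|f(y)-f(x)|\,dy,$$

which tends to 0 because $x$ is a Lebesgue point. This settles case (iii).

In the other two cases, $f$ is bounded by some $C$ on a ball of radius $\delta>0$ about $x$, where $\delta=\infty$ in case (ii). The region $R<\|u\|\le\delta/h$ contributes at most $C\int_{\|u\|>R}K$, which is small for large $R$. In case (i) there remains the region $\|u\|>\delta/h$. Since $\int f(x-hu)\,du=h^{-d}$, it contributes at most

$$f(x)\int_{\|u\|>\delta/h}K(u)\,du+\delta^{-d}\sup_{\|u\|>\delta/h}\|u\|^dK(u),$$

and this tends to 0 with $h$. ∎
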